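# Redundant Latent Dimensions Cost Twice as Much When the Model Is Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

The factorized information criterion (FIC) is built on the idea that the posterior of the latent variables degenerates when a model has too many latent dimensions, whether or not the model contains the data distribution. We ask what a redundant dimension costs, and whether the posterior degenerates, when the model is wrong. First, we prove a doubling law for general analytic models. For almost every data distribution, the coefficient of $\log N$ in the marginal log-likelihood is $-(2\lambda-s/2)$. Here $\lambda$ is the learning coefficient that would apply if the best-fitting density were true, and $s$ is the local dimension of the set of best-fitting densities. The remainder converges almost surely to a constant. Redundant dimensions therefore cost exactly twice as much as under correct specification. Second, we determine the transition between the two regimes. Third, for strictly misspecified mixtures with a sparse Dirichlet prior, we show that the posterior number of empty components has a binomial limit and that variational Bayes has a bounded error in the overcomplete model. Both properties fail when the mixture is correctly specified.

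## 1 Introduction

Bayesian selection of the dimensionality $K$ of a latent variable model (LVM) compares the marginal likelihoods $p(X\mid K)$ of the observations $X=(x_1,\dots,x_N)$. The delicate comparison is between a model $K'$ and a larger model $K$ that fits no better.

Hayashi, Maeda and Fujimaki (2015) study this comparison through the marginal posterior $p(Z\mid X,K)$ of the latent variables. They argue that it degenerates onto the smaller model, and conclude that $\log p(X\mid K)=\log p(X\mid K')+O(1)$. They stress that their analysis does not require the model family to contain the data distribution.

If $K'$ is read as the smallest adequate dimension, the correctly specified, or *realizable*, case is understood. For data drawn from a density $p^*$ in the model, singular learning theory (Watanabe, 2009) gives

$$
\log p(X\mid K)=\sum_n\log p^*(x_n)-\lambda_K\log N+(m_K-1)\log\log N+O_p(1). \tag{1}
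$$

Redundancy then costs $(\lambda_K-\lambda_{K'})\log N$, which is usually unbounded. Much work has gone into computing the learning coefficient $\lambda_K$ and its multiplicity $m_K$ for particular models.

The misspecified case is less clear. Watanabe (2010) extends the theory under a *renormalizability* condition, and shows by example that the condition can fail. Even when it holds, the coefficient comes from a new resolution of singularities that depends on the unknown data distribution. To our knowledge, no general relation between this coefficient and the realizable one is known.

This paper gives such a relation. For almost every data distribution under which two nested models have the same best-fitting density $p^*$, we prove that

$$
\log\frac{p(X\mid K)}{p(X\mid K')}=-2(\lambda_K-\lambda_{K'})\log N+(m_K-m_{K'})\log\log N+c+o(1) \tag{2}
$$

almost surely, where the coefficients are those of (1) at $p^*$. No further resolution is needed, and renormalizability is a conclusion of the proof.

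The factor two also decides whether the posterior degenerates. In a mixture with a sparse Dirichlet($\alpha$) prior, leaving a component empty has prior probability of order $N^{-\alpha}$. In the realizable case a redundant component costs only $N^{-\alpha/2}$, so empty components are asymptotically absent. After doubling, the two orders match. We compute the resulting limit law, and we show that the mean-field bound underlying FIC then has a bounded error.

## 2 LVMs and Misspecification

We omit $K$ when one model is considered. Let $p_\theta(x)=\int p(x,z\mid\theta)\,dz$ for $\theta\in\Theta\subset\mathbb R^d$, and put $\ell_x(\theta)=\log p_\theta(x)$. The sample space is countable and discrete, or is an open subset of $\mathbb R^D$. We write $a\asymp b$ if $a/b$ lies between two positive constants. We assume the following.

**A1.** $\Theta$ is compact and is the closure of $\Theta^\circ=\{\theta\in\mathcal O:\pi_j(\theta)>0\text{ for all }j\}$. Here $\mathcal O\supset\Theta$ is open, and the finitely many $\pi_j$ are analytic on $\mathcal O$. The prior is a probability density $\varphi=\varphi_0\prod_j\pi_j^{a_j}$ on $\Theta^\circ$, with $a_j\in\mathbb R$ and $\varphi_0$ continuous and positive on $\Theta$.

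**A2.** Every $\ell_x$ extends to a square-integrable holomorphic function on one bounded open set $\Omega\subset\mathbb C^d$ containing $\Theta$. In the norm $\|\cdot\|$ of $L^2(\Omega)$, the map $x\mapsto\ell_x$ is continuous and $\sup_{\theta\in\Theta}\int\|\ell_x\|^2p_\theta(x)\,dx<\infty$.

Neither identifiability nor a nonsingular Fisher information is required. We may suppose that $\mathcal O\subset\Omega$ and that every component of $\mathcal O$ meets $\Theta$.

The observations are i.i.d. from a distribution $P$ with $\int\|\ell_x\|^2dP<\infty$. Let $\mathcal H$ be the closed real linear span of the $\ell_x$. It is a separable Hilbert space containing $\ell_P=\int\ell_x\,dP$ and $\ell_N=N^{-1}\sum_n\ell_{x_n}$, and

$$
\|\ell_N-\ell_P\|\to0\ \text{ a.s.},\qquad N\,\mathbb E\|\ell_N-\ell_P\|^2\le\int\|\ell_x\|^2dP. \tag{3}
$$

A *projection* of $P$ is a density $p^*=p_{\theta^*}$ with $\theta^*\in\arg\max\ell_P$. Its *realizable pair* $(\lambda,m)$ is the pair in (1), characterized by

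$$
\int e^{-N\,\mathrm{KL}(p^*\|p_\theta)}\varphi(\theta)\,d\theta\asymp N^{-\lambda}(\log N)^{m-1}. \tag{4}
$$

To give a meaning to "almost every $P$", we use finite-dimensional families that are rich enough to distinguish the densities of the model.

**Definition 1.** Given data distributions $P_0,\dots,P_I$, let $P_t=P_0+\sum_it_i(P_i-P_0)$ for $t$ in the open simplex $\mathcal T=\{t_i>0,\ \sum_it_i<1\}$. Define $\eta:\Theta\to\mathbb R^I$ by $\eta_i=\ell_{P_i}-\ell_{P_0}$. The simplex is *separating* if, for some $C$,

$$
|F(\theta)-F(\theta')|\le C\|F\|\,|\eta(\theta)-\eta(\theta')|\qquad(F\in\mathcal H,\ \theta,\theta'\in\Theta). \tag{5}
$$

A statement holds for *almost every $P$* if, in every separating simplex, it holds for Lebesgue-almost every $t$.

**Lemma 1.** *Any finite set of data distributions is contained in the vertex set of a separating simplex. In every separating simplex, $\mathrm{KL}(p_\theta\|p_{\theta'})\asymp|\eta(\theta)-\eta(\theta')|^2$ on $\Theta^2$.*

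On a finite sample space the whole probability simplex is separating, so our results hold for almost every distribution in the ordinary sense. When two models are compared, we use simplices that are separating for both.

### 2.1 Examples of Redundancy under Misspecification

In both model classes treated by Hayashi et al., latent dimensions are redundant for an open set of data distributions.

**Mixture models (MMs).** Let $p_\theta=\sum_k\beta_kf(\cdot\mid\xi_k)$. For a mixture $p^*$ with $K'$ components, define the gradient function

$$
\psi(\xi)=\mathbb E_P\big[f(x\mid\xi)/p^*(x)\big]. \tag{6}
$$

If $\psi\le1$, then $p^*$ is a projection for every $K\ge K'$ (Lindsay, 1983). The realizable case has $\psi\equiv1$.

Take binomial components with at least $2K'$ trials and $\xi$ in a compact subinterval of $(0,1)$. These mixtures satisfy A1 and A2 under Dirichlet weights. The binomial probabilities span the polynomials of degree at most $2K'$. Hence there is a function $g$ such that, for small $\varepsilon>0$, the distribution $P=p^*(1+\varepsilon g)$ has $\psi=1-\varepsilon\prod_j(\xi-\xi_j^*)^2$. For interior atoms, the property of having a $K'$-component projection persists under small changes of $P$ (Section 4).

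**Bayesian principal component analysis (BPCA).** Fix the noise variance at one, so that $p_W=\mathcal N(0,\mathrm I+WW^\top)$ with $W$ in a large ball of $\mathbb R^{D\times K}$. A simplex is separating if its second-moment matrices affinely span the symmetric matrices.

Suppose that $\mathbb E_Pxx^\top$ has $K'$ eigenvalues above one and $D-K'$ below one, where $1\le K'<D$. For every $K\ge K'$, the projection raises the small eigenvalues to one and keeps the others. Thus $K-K'$ dimensions are redundant whenever the assumed noise level is too high.

## 3 Derivation of the Doubling Law

Our main result is the following. All formal proofs are in the Appendix.

**Theorem 1.** *Assume A1 and A2. For almost every $P$, the projection $p^*$ is unique, and the projections of nearby distributions in the simplex form an analytic manifold. Let $s$ be its dimension, and let $(\lambda,m)$ be the realizable pair of $p^*$. There is a nonrandom constant $c$ such that, almost surely,*

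$$
\log p(X\mid K)=\max_\theta\log p(X\mid\theta,K)-\Big(2\lambda-\frac s2\Big)\log N+(m-1)\log\log N+c+o(1). \tag{7}
$$

To explain the theorem, we separate the directions along this manifold from the directions leaving it.

### 3.1 Geometry of the Projection

Fix a separating simplex, and write

$$
\ell_t=\ell_{P_t}=\ell_{P_0}+\langle t,\eta\rangle,\qquad h(t)=\max_\Theta\ell_t .
$$

By (5), each $F\in\mathcal H$ is a Lipschitz function of $y=\eta(\theta)$. We denote this function by $F(y)$.

The function $h$ is convex and subanalytic. It is therefore analytic outside a closed null subset of $\mathcal T$ (van den Dries and Miller, 1996). After removing another closed null set, we obtain an open set $U$ on which $s=\operatorname{rank}\nabla^2h$ is locally constant. For $t\in U$, every maximizer $\theta$ gives a subgradient $\eta(\theta)$ of $h$, so $\eta(\theta)=\nabla h(t)$. By (5), the projection is unique.

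By the constant rank theorem, $U$ is covered by countably many open sets $B$ with two properties. The image $M=\nabla h(B)\subset\eta(\Theta)$ is an embedded analytic $s$-manifold with a single chart, and $\nabla h:B\to M$ is a submersion.

Fix one such $B$ and a tubular neighborhood $\mathcal V$ of $M$. For $y\in\mathcal V$, let $\bar y$ be its orthogonal projection onto $M$, let $\tau\in\mathbb R^s$ be the coordinates of $\bar y$, and put $\delta=|y-\bar y|$. Both $\tau$ and $\delta^2$ are analytic. Once $t$ is fixed, we translate the chart so that $\tau=0$ at $y^*=\nabla h(t)$.

**Lemma 2.** *Let $t\in B$ and $L=h(t)-\ell_t$. For $y\in\eta(\Theta)$ near $y^*$,*

$$
L(\bar y)\asymp|\tau|^2,\qquad L(y)-L(\bar y)\asymp\delta .
$$

Lemmas 1 and 2 give the comparison on which the paper rests:

$$
\mathrm{KL}(p^*\|p_\theta)\asymp|\tau|^2+\delta^2,\qquad L(\theta)\asymp|\tau|^2+\delta. \tag{8}
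$$

In particular, $L\ge c\,\mathrm{KL}(p^*\|p_\theta)$ for some $c>0$. This is Watanabe's renormalizability condition, which thus holds for almost every $P$.

### 3.2 Prior Mass near the Manifold

Both expressions in (8) involve the same function $\delta$, which can be very singular in $\theta$. The next lemma shows that, at a typical point of $M$, its singularities separate from $\tau$. Let $\Theta^*=\{\theta\in\Theta:\eta(\theta)=y^*\}$.

**Lemma 3.** *For almost every $t\in B$, there are finitely many analytic maps $g_i(\tau,u)$ from boxes $[-\epsilon_i,\epsilon_i]^s\times[0,1]^{d-s}$ into any prescribed neighborhood of $\Theta^*$ in $\Theta$, with the following properties.*

1. *The point $g_i(\tau,u)$ has tangential coordinate $\tau$.*
2. *Either $\delta\circ g_i\equiv0$, or $\delta\circ g_i\asymp u^{k_i}$ for a nonzero multi-index $k_i$.*
3. *For every bounded measurable $\Phi$ supported sufficiently near $\Theta^*$,*
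$$
\int\Phi\varphi\,d\theta=\sum_i\int\Phi(g_i(\tau,u))\,b_i(\tau,u)\,u^{\gamma_i}\,d\tau\,du,
$$
*where $b_i\ge0$ is continuous, $b_i(0,0)>0$, and all entries of $\gamma_i$ exceed $-1$.*

Let $\rho_i=\min_j(\gamma_{ij}+1)/k_{ij}$, and let $m_i$ count the minimizing indices. If $\delta\circ g_i\equiv0$, put $(\rho_i,m_i)=(0,1)$. Set $\rho=\min_i\rho_i$ and $m=\max\{m_i:\rho_i=\rho\}$.

By (8), realizable data confine $\delta$ to the scale $N^{-1/2}$, whereas data from $P_t$ confine it to the scale $N^{-1}$. The two coefficients of $\log N$ are accordingly

$$
\lambda=\frac s2+\frac\rho2\qquad\text{and}\qquad\frac s2+\rho=2\lambda-\frac s2, \tag{9}
$$

with the same multiplicity $m$. Nested models that share their projections also share $s$, which cancels when they are compared.

**Corollary 1.** *Let models $K'$ and $K$ satisfy A1 and A2, and suppose every density of $K'$ belongs to $K$. For almost every $P$ whose projection onto $K$ lies in $K'$, equation (2) holds almost surely. Moreover, almost surely, the two maximum likelihoods are exactly equal for all large $N$.*

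Consider BPCA in the setting of Section 2.1, with a continuous positive prior. The manifold $M$ corresponds to matrices $WW^\top$ of rank $K'$, so $s=DK'-K'(K'-1)/2$. Rotate the coordinates and split $W$ into row blocks $W_1,W_2$, with $W_1\in\mathbb R^{K'\times K}$ of full rank near $\Theta^*$.

The Schur complement is a local defining map for the rank-$K'$ symmetric matrices. Hence $\delta\asymp|W_2(\mathrm I-W_1^+W_1)|^2$, which is a sum of squares of $(D-K')(K-K')$ local coordinates. It follows that

$$
\log\frac{p(X\mid K)}{p(X\mid K')}=-\frac{(D-K')(K-K')}{2}\log N+c+o(1).
$$

For realizable data the denominator is $4$.

### 3.3 How Wrong Must the Model Be?

The realizable distributions with $\rho>0$ lie in the exceptional set of Theorem 1. The next result describes the passage from them to the typical case.

**Theorem 2.** *Assume A1 and A2. For almost every $P$, with $p^*,s,\lambda,m$ as in Theorem 1, let the data be drawn from $(1-\varepsilon)p^*+\varepsilon P$. Then*

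$$
\log p(X\mid K)=\sum_n\log p^*(x_n)-\lambda\log N-(2\lambda-s)\log(1+\varepsilon\sqrt N)+(m-1)\log\log N+e_{N,\varepsilon},
$$

*where $\sup_{N\ge3,\ 0\le\varepsilon\le1}\mathbb E|e_{N,\varepsilon}|<\infty$.*

Thus, when $2\lambda>s$, formula (1) remains accurate to bounded order exactly when $\varepsilon=O(N^{-1/2})$.

## 4 Degeneration of the Marginal Posterior

We now turn to $p(Z\mid X,K)$ for MMs. Here degeneration in the sense of Hayashi et al. means that the assignment matrix $Z$ has a zero column. This section does not use A1 or A2.

Let $\xi$ range over a compact convex set $\Xi\subset\mathbb R^{D_\xi}$. The weights have the Dirichlet$(\alpha,\dots,\alpha)$ prior. Independently, the $\xi_k$ are i.i.d. with a continuous positive density $\phi$ on $\Xi$. We assume the following.

**B1.** The function $f(x\mid\cdot)$ is positive and $C^2$ near $\Xi$. For some $\xi$, $\log f(\cdot\mid\xi)$ is $P$-integrable, and

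$$
\Lambda(x)=\frac{\sup_\xi\big(f+|\nabla f|+|\nabla^2f|\big)(x\mid\xi)}{\inf_\xi f(x\mid\xi)}\in L^2(P).
$$

**B2.** There is a mixture $p^*=\sum_{j\le K'}\beta_j^*f(\cdot\mid\xi_j^*)$ with positive weights and distinct interior atoms, whose components are linearly independent modulo $P$-null sets. The function $\psi$ in (6) equals one at the atoms, has negative definite Hessians there, and is less than one elsewhere.

B2 is the strict form of Lindsay's optimality condition. It is an open condition in any simplex of distributions satisfying B1. Indeed, the Hessian (15) in the Appendix is nonsingular, so the stationary point in model $K'$ persists by the implicit function theorem. Stationarity gives $\psi=1$ and $\nabla\psi=0$ at the perturbed atoms, and the strict inequalities persist by continuity.

**Theorem 3.** *Assume B1, B2 and $0<\alpha<D_\xi/2$. Let $r=K-K'\ge1$ and*

$$
J=\int_\Xi(1-\psi(\xi))^{-\alpha}\phi(\xi)\,d\xi\in(1,\infty).
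$$

*Almost surely,*

$$
\frac{p(X\mid K)}{p(X\mid K')}=(1+o(1))\binom K{K'}\frac{\Gamma(K\alpha)}{\Gamma(K'\alpha)}\,J^rN^{-\alpha r}, \tag{10}
$$

*and the law of the number of zero columns under $p(Z\mid X,K)$ converges to $\mathrm{Binomial}(r,1/J)$.*

The posterior probability of a degenerate $Z$ thus tends to $1-(1-1/J)^r$, which lies strictly between zero and one.

The link between the two assertions is an identity for empty components (Nobile, 2004). If $Z$ uses only a specified set of $k$ labels, then

$$
p(X,Z\mid K)=a_N(k)\,p(X,Z\mid k),\qquad a_N(k)=\frac{\Gamma(K\alpha)\Gamma(N+k\alpha)}{\Gamma(k\alpha)\Gamma(N+K\alpha)}\sim\frac{\Gamma(K\alpha)}{\Gamma(k\alpha)}N^{-\alpha(K-k)}. \tag{11}
$$

The reduction to a smaller model in Hayashi et al. treats this change of prior as a bounded term. For MMs it is exactly the term $-\alpha r\log N$ in the logarithm of (10).

For an explicit case, take $f=\mathcal N(\xi,\mathrm I)$ and $P=\mathcal N(0,\sigma^2\mathrm I)$ with $\sigma<1$ and $0$ interior to $\Xi$. Then $K'=1$ and $\psi(\xi)=\exp\{-(1-\sigma^2)|\xi|^2/2\}$. As $\sigma\uparrow1$ the model becomes correct, and the limiting probability of degeneration vanishes at the rate $(1-\sigma^2)^\alpha$.

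## 5 Relationship with VB

Let

$$
L_{\rm MF}(K)=\max_{q(Z)=\prod_nq_n(z_n)}\ \mathbb E_q[\log p(X,Z\mid K)]+H(q),
$$

where $H$ is the entropy. This is the collapsed mean-field bound, which the inference algorithm of Hayashi et al. approximates by Laplace's method. Let $L_{\rm VB}(K)$ be the optimal variational Bayes (VB) bound over distributions $q(\theta)\prod_nq_n(z_n)$. Then $L_{\rm VB}\le L_{\rm MF}\le\log p(X\mid K)$.

**Proposition 1.** *Under the assumptions of Theorem 3, almost surely, each of $L_{\rm VB}(K)$, $L_{\rm MF}(K)$ and $\log p(X\mid K)$ equals*

$$
\max_\theta\log p(X\mid\theta,K')-\Big(\frac{K'(D_\xi+1)-1}{2}+\alpha(K-K')\Big)\log N+O(1).
$$

For realizable Gaussian mixtures and this range of $\alpha$, VB charges $\alpha\log N$ per redundant component (Watanabe and Watanabe, 2006). The marginal likelihood charges half of that (Rousseau and Mengersen, 2011). Proposition 1 shows that the larger VB charge is the correct one under strict misspecification.

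| | Realizable | Misspecified (this paper) |
|---|---|---|
| Coefficient of $-\log N$ | $\lambda$ | $2\lambda-s/2$ |
| Remainder | $O_p(1)$ | $c+o(1)$ a.s. |
| BPCA: cost per redundant dimension | $\frac{D-K'}4\log N$ | $\frac{D-K'}2\log N$ |
| MM: cost per redundant component | $\frac\alpha2\log N$ | $\alpha\log N$ |
| MM: limiting probability of degenerate $Z$ | $0$ | $1-(1-1/J)^r$ |
| MM: error of VB | $\frac{\alpha r}2\log N$ | $O(1)$ |

*Table 1. The two regimes. The realizable MM entries are leading-order consequences of the two papers just cited and of (11), under the assumptions of those papers.*

## 6 Related Work

**Singular learning theory.** Realizable learning coefficients are the input to the singular BIC of Drton and Plummer (2017). Drton, McCormack and Windisch (2026) computed them for probabilistic PCA with unknown noise, obtaining the increment $(D-K')/4$ that also appears in Table 1. For misspecified models, Watanabe (2010) and, recently, Jin (2026) work under renormalizability. We prove this condition for almost every data distribution, identify the coefficient, and show that the remainder converges.

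**Boundary asymptotics.** The closest precedent for the factor two is the work of Bochkina and Green (2014). They show that when the optimal parameter lies on the boundary with a nonzero slope, the boundary coordinates have gamma-type posteriors on the scale $1/N$. Theorem 1 allows arbitrary analytic singularities and nonidentifiable parameters. It also covers interior optima, as in BPCA.

**Generic optimization.** Quadratic growth along a manifold with linear growth away from it is a known generic phenomenon in semialgebraic optimization (Bolte, Daniilidis and Lewis, 2011; Drusvyatskiy, Ioffe and Lewis, 2016). Lemma 2 is a version of that idea, with a direct proof. Definition 1 is in the spirit of prevalence (Hunt, Sauer and Yorke, 1992). Restricting a resolution to a generic fiber, as in Lemma 3, is a standard device in algebraic geometry.

**Mixtures.** Guha, Ho and Nguyen (2021) give contraction rates for misspecified mixtures. Cai, Campbell and Broderick (2021) show that the posterior number of components diverges when the truth is not a finite mixture but can be approximated by such mixtures. That regime is complementary to B2. Pham, Le and Ho (2026) obtain limit laws for VB in realizable overfitted mixtures. Grouping components around the optimal atoms and choosing a leading one in each group, as we do for Theorem 3, is customary in this literature. For regular models, the bounded error of VB is known even under misspecification (Zhang and Yang, 2024).

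## 7 Conclusion

For almost every data distribution, the realizable learning coefficient and one dimension count determine the marginal log-likelihood of an analytic model up to a convergent remainder. Misspecification doubles the cost of redundancy. In sparse mixtures, this doubling makes degeneration occur with positive probability and makes mean-field bounds accurate to bounded order.

Our results assume a compact parameter space and independent observations. Corollary 1 has content only when a set of distributions of positive measure projects onto the smaller model. This holds for the examples of Section 2.1, but not for BPCA with a freely fitted noise variance. Theorem 3 does not cover $\alpha\ge D_\xi/2$.

## Appendix A. Proofs

In estimates, $c$ and $C$ denote positive constants that may change between occurrences.

### Proof of Lemma 1

Write $\Delta F(\theta,\theta')=F(\theta)-F(\theta')$. Let $\mathcal U$ consist of the uniform distributions on closed balls in the sample space, or of the point masses in the discrete case. Fix $P_0\in\mathcal U$, and let $\mathcal H_0$ be the closed span of $\{\ell_P-\ell_{P_0}:P\in\mathcal U\}$. By continuity in $x$, we have $\ell_x-\ell_{P_0}\in\mathcal H_0$. Hence $\mathcal H=\mathcal H_0+\mathbb R\ell_{P_0}$.

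Fix $w\in\Theta^2$. The ring of holomorphic germs at $w$ is Noetherian. The ideal generated by all $\Delta(\ell_P-\ell_{P_0})$ with $P\in\mathcal U$ is therefore generated by finitely many of them, which we collect in a vector $\Delta\eta^w$.

Cartan's closure theorem (Gunning and Rossi, 1965, Ch. II) states that if holomorphic functions converge uniformly near $w$ and their germs lie in an ideal, then so does the germ of the limit. Thus $\Delta F$ lies in our ideal for every $F\in\mathcal H_0$. It follows that the sets

$$
\{F\in\mathcal H_0:\ |\Delta F|\le n|\Delta\eta^w|\text{ on the points of }\Theta^2\text{ within }1/n\text{ of }w\},\qquad n\ge1,
$$

cover $\mathcal H_0$. They are closed, convex and symmetric. By Baire's theorem, one of them contains a ball around zero, which gives (5) for $F\in\mathcal H_0$ near $w$. Cover $\Theta^2$ by finitely many such neighborhoods and take all the corresponding vertices. Then (5) holds on $\mathcal H_0$.

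In particular, $|\Delta\ell_x-\Delta\ell_{P_0}|\le C(1+\|\ell_x\|)|\Delta\eta|$. Since

$$
\int\Delta\ell_x\,p_\theta\,dx\ge0\ge\int\Delta\ell_x\,p_{\theta'}\,dx,
$$

A2 gives $|\Delta\ell_{P_0}|\le C|\Delta\eta|$. So (5) holds on $\mathcal H$. Adding vertices preserves (5), which proves the first assertion.

For the second, write $\mathrm{KL}(p_\theta\|p_{\theta'})=\int p_\theta(e^{-\Delta\ell_x}-1+\Delta\ell_x)\,dx$. Taylor's theorem gives

$$
\tfrac12\int\min(p_\theta,p_{\theta'})(\Delta\ell_x)^2dx\le \mathrm{KL}(p_\theta\|p_{\theta'})\le\tfrac12\int\max(p_\theta,p_{\theta'})(\Delta\ell_x)^2dx .
$$

The right side is at most $C|\Delta\eta|^2$ by (5) and A2. For the simplex with vertices in $\mathcal U$ constructed above, all model densities are bounded below on the finitely many supporting balls. Jensen's inequality then bounds the left side below by $c|\Delta\eta|^2$. Finally, (5) shows that $|\Delta\eta|$ is comparable for any two separating simplices. ∎

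### Proof of Lemma 2

Choose $\kappa>0$ such that the closed ball of radius $2\kappa$ around $t$ lies in $B$. Since $\nabla h$ is a submersion onto $M$, there is $t'$ with $\nabla h(t')=\bar y$ and $|t'-t|\le C|\bar y-y^*|$. For $y$ near $y^*$ we have $|t'-t|\le\kappa/2$.

Because $h(t')=\ell_{t'}(\bar y)$,

$$
L(\bar y)=h(t)-h(t')-\langle t-t',\nabla h(t')\rangle\le C|\bar y-y^*|^2 .
$$

For small $v$, the inequality $h(t+v)\ge\ell_t(\bar y)+\langle v,\bar y\rangle$ gives

$$
L(\bar y)\ge\langle v,\bar y-y^*\rangle-C|v|^2 .
$$

Taking $v=(\bar y-y^*)/(2C)$ proves the first claim.

For the second claim, the upper bound follows from (5). For the lower bound, suppose $\delta>0$ and let $\nu=(y-\bar y)/\delta$. The tangent space of $M$ at $\bar y$ is the range of the symmetric matrix $\nabla^2h(t')$, so $\nu\in\ker\nabla^2h(t')$.

Near $t'$, the fiber $\{\nabla h=\bar y\}$ is a manifold with tangent space $\ker\nabla^2h(t')$. It also coincides there with the convex set $\{t'':h(t'')\le\ell_{t''}(\bar y)\}$. By convexity it lies in its affine tangent space, and hence is open in that space.

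Thus $\nabla h(t'+a\nu)=\bar y$ for small $a$, and by analyticity for all $|a|\le\kappa$. So $\bar y$ maximizes $\ell_{t'+\kappa\nu}$. Comparing it with $y$ gives

$$
L(y)-L(\bar y)=\ell_t(\bar y)-\ell_t(y)\ge\langle t'-t+\kappa\nu,\ y-\bar y\rangle\ge\kappa\delta/2 .\qquad∎
$$

### Proof of Lemma 3

We use resolution of singularities in the following form (Hironaka, 1964; Bierstone and Milman, 1997). Take finitely many analytic functions on an open subset of $\mathbb R^d$, none vanishing identically on a component. There is a proper surjective analytic map $g$ from a $d$-manifold $Y$ onto this set, which is a diffeomorphism off the zero set of their product. Locally on $Y$, each pulled-back function and the Jacobian of $g$ is a monomial times a nonvanishing analytic function.

Apply this on $\{\theta\in\mathcal O:\eta(\theta)\in\mathcal V\}$ to the $\pi_j$ and $\delta^2$, omitting $\delta^2$ on components where it vanishes identically. Fix a countable atlas of monomial charts. None of these choices depends on $t\in B$.

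Restrict $\tau\circ g$ to each coordinate subspace of each chart, including the whole chart. By Sard's theorem, the critical values of these countably many maps form a null subset of $M$. Its preimage under the submersion $\nabla h$ is null in $B$. Fix $t$ outside this preimage.

Let $Y_\Theta$ be the closure of $g^{-1}(\Theta^\circ)$, and let $Y^*=Y_\Theta\cap g^{-1}(\Theta^*)$. By properness, $Y^*$ is compact and nonempty. At a point of $Y^*$, consider the chart coordinates that vanish there. By the choice of $t$, these coordinates and the components of $\tau\circ g$ have linearly independent differentials. Complete them to a centered coordinate system $(\tau,u)$. Near this point, all the monomials involve only $u$, up to nonvanishing factors.

Cover $Y^*$ by finitely many small boxes of this kind. Choose a continuous partition of unity near $Y^*$ whose members are positive at the respective centers. By properness, it sums to one on the part of $Y_\Theta$ above a neighborhood of $\Theta^*$.

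Split each box into orthants in $u$. Each $\pi_j\circ g$ has constant sign on an open orthant, and we keep the orthants on which all these signs are positive. Their closures map into $\Theta$. Reflecting and rescaling $u$ gives the maps $g_i$ and properties 1 and 2.

Property 3 is the change of variables formula together with A1. The exponents exceed $-1$ because the prior is integrable. ∎

### A monomial integral

We use the following standard fact (cf. Watanabe, 2009, Ch. 4). Let $k\ne0$ and $\gamma_j>-1$. Put $\rho=\min_j(\gamma_j+1)/k_j$, let $A$ be the set of minimizing indices, and let $m=|A|$. For continuous $a>0$ and $b$ on the unit cube,

$$
\lim_{T\to\infty}\frac{T^\rho}{(\log T)^{m-1}}\int e^{-Ta(u)u^k}b(u)u^\gamma\,du=\int a^{-\rho}b\,d\omega. \tag{12}
$$

Here $\omega$ is a positive multiple of the finite measure $\prod_{j\notin A}u_j^{\gamma_j-\rho k_j}du_j$ on the face $\{u_A=0\}$.

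The usual argument covers real $\gamma$. The image of $u_A^{\gamma_A}du_A$ under $v=u_A^{k_A}$ is a multiple of $v^{\rho-1}(-\log v)^{m-1}dv$. Dominated convergence then proves (12) when $a$ and $b$ do not depend on $u_A$. The region where some $u_j$ with $j\in A$ exceeds a fixed positive number has smaller order, so continuity gives the general case.

Apply (12) on each box of Lemma 3, with exponents $k_i$ or $2k_i$. For a small neighborhood $\mathcal N$ of $\Theta^*$, fixed $c>0$ and $j\in\{1,2\}$, we obtain

$$
\int_{\mathcal N}e^{-cN|\tau|^2-c(T\delta)^j}\varphi\,d\theta\asymp N^{-s/2}T^{-\rho}(\log T)^{m-1}\qquad(N\ge3,\ T\ge\sqrt3), \tag{13}
$$

where $(\rho,m)$ is now the pair of Section 3.2. For the lower bound, restrict to a small box on which $b_i$ is bounded below.

Taking $j=2$ and $T=\sqrt N$, and using (4) and (8), shows that the realizable pair is $((s+\rho)/2,\ m)$. This proves (9).

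### Proof of Theorem 1

Uniqueness and the manifold structure were shown in Section 3.1. Fix $t$ as in Lemma 3. Since there are countably many sets $B$, this excludes only a null set. Put $R_N=\ell_N-\ell_t$ and work on the event $\|R_N\|\to0$.

Define $\vartheta(\tau)=g_1(\tau,0)$. By Lemma 3, $\eta(\vartheta(\tau))$ is the point of $M$ with coordinate $\tau$. For $\theta$ near $\Theta^*$, set

$$
L^\perp(\theta)=\ell_t(\vartheta(\tau))-\ell_t(\theta).
$$

Lemma 2 gives $L^\perp\asymp\delta$, and (5) gives $|R_N(\vartheta(\tau))-R_N(\theta)|\le C\|R_N\|\delta$. Hence, uniformly near $\Theta^*$,

$$
\ell_N(\theta)=\ell_N(\vartheta(\tau))-(1+o(1))L^\perp(\theta). \tag{14}
$$

By Cauchy's estimates, $\ell_N\circ\vartheta\to\ell_t\circ\vartheta$ in $C^2$. By Lemma 2, the limit has a maximum at zero with negative definite Hessian $-Q$. Therefore, on a fixed small ball and for large $N$, the function $\ell_N\circ\vartheta$ is uniformly strongly concave and has an interior maximizer $\hat\tau_N\to0$.

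Outside any fixed neighborhood of $\Theta^*$, we eventually have $\ell_N\le h(t)-c$. Together with (14), this shows that $\max_\Theta\ell_N=\ell_N(\vartheta(\hat\tau_N))$. It also shows that the region outside the neighborhood contributes exponentially little to $p(X\mid K)e^{-N\max\ell_N}$.

Consider a box with $k_i\neq0$. The analytic function $L^\perp\circ g_i$ is comparable to $u^{k_i}$. Applying Taylor's formula in each $u_j$ shows that it equals $a_i(\tau,u)u^{k_i}$, with $a_i$ continuous and positive. After the substitution $\tau=\hat\tau_N+v/\sqrt N$, the contribution of this box is

$$
N^{-s/2}\int e^{-N[\ell_N(\vartheta(\hat\tau_N))-\ell_N(\vartheta(\tau))]}\left\{\int e^{-N(1+o(1))a_i(\tau,u)u^{k_i}}b_i(\tau,u)u^{\gamma_i}du\right\}dv .
$$

The first exponential converges to $e^{-v^\top Qv/2}$ and is bounded by $e^{-c|v|^2}$.

Multiply the term in braces by $N^{\rho_i}(\log N)^{1-m_i}$. By (12), the result is uniformly bounded. For fixed $v$, the functions $a_i(\tau,\cdot)$ and $b_i(\tau,\cdot)$ converge uniformly to their values at $\tau=0$. Sandwiching in (12) therefore gives the limit $\int a_i(0,u)^{-\rho_i}b_i(0,u)\,d\omega_i$. This is positive because $b_i(0,0)>0$ and $0\in\operatorname{supp}\omega_i$.

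By dominated convergence, the box contributes $(C_i+o(1))N^{-s/2-\rho_i}(\log N)^{m_i-1}$ with a nonrandom $C_i>0$. If $\delta\circ g_i\equiv0$, then $L^\perp\circ g_i\equiv0$, and the same conclusion holds with $(\rho_i,m_i)=(0,1)$. Summing over $i$ and using (9) proves (7). ∎

### Proof of Corollary 1

Let $h$ and $h'$ be the value functions of the two models. Both are analytic on an open set of full measure. On each of its components, $h-h'$ either vanishes identically or has a null zero set. So for almost every $t$ with $h(t)=h'(t)$, the two functions agree near $t$, and the two models have the same $s$.

For $t'$ near $t$, a projection onto $K'$ then attains $h(t')$. It is therefore the unique projection onto $K$. By the preceding proof, the maximum likelihood density in model $K$ is eventually the projection of some $P_{t'}$ with $t'\to t$. It thus belongs to model $K'$, and the two maximum likelihoods agree. Subtracting the two instances of (7) gives (2). ∎

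### Proof of Theorem 2

The excess loss under $P^\varepsilon=(1-\varepsilon)p^*+\varepsilon P_t$ is

$$
L_\varepsilon=(1-\varepsilon)\mathrm{KL}(p^*\|p_\theta)+\varepsilon L .
$$

By (8), $L_\varepsilon\asymp|\tau|^2+\delta^2+\varepsilon\delta$ near $\Theta^*$, uniformly in $\varepsilon$. By compactness, $L_\varepsilon\ge c|\eta(\theta)-y^*|^2$ on all of $\Theta$.

Let $R_N=\ell_N-\ell_{P^\varepsilon}$ and fix $\theta^*\in\Theta^*$. Inequality (5) gives

$$
N|R_N(\theta)-R_N(\theta^*)|\le\tfrac12NL_\varepsilon(\theta)+CN\|R_N\|^2 .
$$

Hence $\log p(X\mid K)-N\ell_N(\theta^*)$ lies between

$$
\log\int e^{-\frac32NL_\varepsilon}\varphi\,d\theta-CN\|R_N\|^2\quad\text{and}\quad\log\int e^{-\frac12NL_\varepsilon}\varphi\,d\theta+CN\|R_N\|^2 .
$$

Put $T=\sqrt N(1+\varepsilon\sqrt N)$. Then

$$
T\delta-1\le N\delta^2+N\varepsilon\delta\le2(T\delta)^2+1 .
$$

By (13), both integrals are comparable to $N^{-s/2}T^{-\rho}(\log N)^{m-1}$, uniformly in $\varepsilon$. Now substitute $\rho=2\lambda-s$. By (3) and A2, $\mathbb E[N\|R_N\|^2]$ is uniformly bounded. ∎

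### Proof of Theorem 3

We identify a parameter with its mixing measure $G=\sum_k\beta_k\delta_{\xi_k}$, where $\delta_\xi$ now denotes a point mass. Write $p_G$ for its density and $G^*$ for the mixing measure of $p^*$. B1 provides integrable envelopes for all the uniform laws of large numbers below, and we work on the event where they hold.

**Step 1: localization.** Since $\log u\le u-1$,

$$
\ell_P(G)-\ell_P(G^*)\le\int\psi\,dG-1\le0 .
$$

Equality forces $G$ to be supported on the atoms of $G^*$ and $p_G=p^*$ $P$-almost surely. By B2, it forces $G=G^*$. By compactness and uniform convergence, parameters outside any weak neighborhood of $G^*$ contribute at most $e^{N(\ell_P(G^*)-c)}$ to the marginal likelihood. On the other hand, $p(X\mid K')=e^{N\ell_P(G^*)+o(N)}$.

Let $\varphi_{K'}$ be the prior of model $K'$, and let $\mathcal N$ be a small ball around $\bar\theta^*=(\beta^*,\xi^*)$. Then

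$$
p(X\mid K')\sim K'!\int_{\mathcal N}e^{N\ell_N(\bar\theta)}\varphi_{K'}(\bar\theta)\,d\bar\theta,
$$

and the normalized integrand concentrates at $\bar\theta^*$.

Partition $\Xi$ into the Voronoi cells $C_j$ of the atoms $\xi_j^*$. For $G$ in model $K$, let $w_j=G(C_j)$ and let $\mu_j$ be the mean of $G$ on $C_j$. Put

$$
\bar\theta=(w,\mu),\qquad V(G)=\sum_j\int_{C_j}|\xi-\mu_j|^2dG .
$$

The set $\{G:\bar\theta\in\mathcal N\}$ contains a weak neighborhood of $G^*$, so we may restrict $p(X\mid K)$ to it.

**Step 2: comparison with the merged mixture.** Define $\psi_{N,\bar\theta}(\xi)=N^{-1}\sum_nf(x_n\mid\xi)/p_{\bar\theta}(x_n)$. For $\xi\in C_j$, let

$$
S_N(\xi)=\psi_{N,\bar\theta}(\mu_j)+\langle\nabla\psi_{N,\bar\theta}(\mu_j),\xi-\mu_j\rangle-\psi_{N,\bar\theta}(\xi).
$$

As $N\to\infty$ and $\bar\theta\to\bar\theta^*$, we have $\psi_{N,\bar\theta}\to\psi$ in $C^2$. Hence $S_N\to1-\psi$ uniformly.

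For small $\mathcal N$ and large $N$, it follows that $S_N(\xi)\ge c|\xi-\mu_j|^2$ on $C_j$. Near the atom this comes from the Hessian condition in B2, and elsewhere from $\psi<1$.

Let $R=p_G/p_{\bar\theta}-1$. Since $\int_{C_j}(\xi-\mu_j)\,dG=0$,

$$
\frac1N\sum_nR(x_n)=-\int S_N\,dG,\qquad|R(x)|\le\Lambda(x)V(G).
$$

In particular,

$$
\ell_N(G)-\ell_N(\bar\theta)=\frac1N\sum_n\log(1+R(x_n))\le-cV(G).
$$

**Step 3: change of variables.** Call the heaviest component in each cell its leader. Ties have prior probability zero. There are $K!/r!$ ways to label the leaders, and by symmetry we may let label $j$ lead cell $j$. Denote the other weights and atoms by $(b_i,\zeta_i)$ for $i\le r$, and let $j(i)$ be the cell of $\zeta_i$.

For fixed $(b,\zeta)$, the map from the leaders $(\beta_j,\xi_j)$ to $(w_j,\mu_j)$ is injective, and $d\beta\,d\xi=\prod_j(w_j/\beta_j)^{D_\xi}dw\,d\mu$. The prior becomes

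$$
\frac{\Gamma(K\alpha)}{\Gamma(K'\alpha)}\,\varphi_{K'}(\bar\theta)\,d\bar\theta\;\chi\;\prod_{i\le r}\frac{b_i^{\alpha-1}\phi(\zeta_i)}{\Gamma(\alpha)}\,db_i\,d\zeta_i .
$$

Here $\chi=\prod_j(\beta_j/w_j)^{\alpha-1-D_\xi}\phi(\xi_j)/\phi(\mu_j)$ on the image of the map, and $\chi=0$ elsewhere. It is bounded because $\beta_j/w_j\in[1/K,1]$.

Substitute $b_i=v_i/N$, which produces the factor $N^{-\alpha r}$. Define

$$
\Phi_N(\bar\theta)=\int\chi\,e^{N[\ell_N(G)-\ell_N(\bar\theta)]}\prod_i\frac{v_i^{\alpha-1}\phi(\zeta_i)}{\Gamma(\alpha)}\,dv\,d\zeta .
$$

To prove (10), it suffices to show that $\Phi_N$ is uniformly bounded on $\mathcal N$ for large $N$, and that $\Phi_N(\bar\theta_N)\to J^r$ whenever $\bar\theta_N\to\bar\theta^*$.

**Step 4: the limit.** By Step 2, the integrand is at most

$$
C\prod_iv_i^{\alpha-1}\exp\{-cv_i|\zeta_i-\mu_{j(i)}|^2\}.
$$

The $v$-integral of this bound is a constant times $\prod_i|\zeta_i-\mu_{j(i)}|^{-2\alpha}$. Since $2\alpha<D_\xi$, these functions of $\zeta$ are uniformly integrable as $\mu$ varies. Hence $\Phi_N$ is bounded. Moreover, along $\bar\theta_N\to\bar\theta^*$ the dominating functions converge pointwise, and so do their integrals.

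Fix $(v,\zeta)$. Then $\beta_j-w_j$, $\xi_j-\mu_j$ and $V(G)$ are all $O(1/N)$. Consequently $\chi\to1$, and

$$
\sum_nR(x_n)^2\le V(G)^2\sum_n\Lambda(x_n)^2\to0 .
$$

The leaders contribute $O(N^{-2})$ to $\int S_N\,dG$. Therefore

$$
N[\ell_N(G)-\ell_N(\bar\theta_N)]=-N\int S_N\,dG+o(1)\longrightarrow-\sum_iv_i(1-\psi(\zeta_i)).
$$

The generalized dominated convergence theorem gives $\Phi_N(\bar\theta_N)\to J^r$. This proves (10).

**Step 5: zero columns.** Let $E$ be the number of zero columns of $Z$. By (11) and (10), for $0\le i\le r$,

$$
\mathbb E\Big[\binom Ei\,\Big|\,X\Big]=\binom Ki\,a_N(K-i)\,\frac{p(X\mid K-i)}{p(X\mid K)}\longrightarrow\frac{\binom Ki\binom{K-i}{K'}}{\binom K{K'}}J^{-i}=\binom riJ^{-i}.
$$

For $i>r$ the limit is zero by Step 1, because models with fewer than $K'$ components stay away from $G^*$. These are the binomial moments of $\mathrm{Binomial}(r,1/J)$. Since $E\le K$, their convergence implies convergence in law. ∎

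### Proof of Proposition 1

Let $d'=K'(D_\xi+1)-1$. Consider a direction $(\dot w,\dot\mu)$ in model $K'$, and let $\dot p$ be the corresponding derivative of the density. Since $\nabla\psi(\xi_j^*)=0$, the second derivative of $-\ell_P$ at $\bar\theta^*$ in this direction is

$$
\mathbb E_P\big[(\dot p/p^*)^2\big]-\sum_j\beta_j^*\,\dot\mu_j^\top\nabla^2\psi(\xi_j^*)\,\dot\mu_j . \tag{15}
$$

By B2, this vanishes only if $\dot\mu=0$, and then only if $\dot w=0$. So the Hessian is positive definite.

Let $\hat\theta$ maximize $\ell_N$ on $\mathcal N$. By B1, the empirical Hessians converge uniformly there, so

$$
\log p(X\mid K')=N\ell_N(\hat\theta)-\tfrac{d'}2\log N+O(1).
$$

With (10), this proves the claim for $\log p(X\mid K)$. It remains to bound $L_{\rm VB}(K)$ from below.

Take $q(Z)=p(Z\mid X,\hat\theta,K')$, padded with $r$ zero columns. This is a product distribution. Under the prior, the total weight of the first $K'$ components is independent of their proportions, and its $N$-th moment is $a_N(K')$. Optimizing over $q(\theta)$ therefore gives

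$$
L_{\rm VB}(K)\ge\log a_N(K')+\log\int\exp\big\{\mathbb E_q\log p(X,Z\mid\bar\theta,K')+H(q)\big\}\,\varphi_{K'}(\bar\theta)\,d\bar\theta .
$$

At $\hat\theta$, the exponent equals $N\ell_N(\hat\theta)$ and its gradient is $N\nabla\ell_N(\hat\theta)=0$. Its Hessian on $\mathcal N$ is $O(N)$, because $|\nabla^2\log f|\le\Lambda+\Lambda^2$ and the weights are bounded below. Integrating over the ball of radius $N^{-1/2}$ around $\hat\theta$ and using (11) yields

$$
L_{\rm VB}(K)\ge N\ell_N(\hat\theta)-\Big(\frac{d'}2+\alpha r\Big)\log N-C .\qquad∎
$$
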